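# Periodic solutions of the generalised Riccati equation and the limits of lifting in the finite-horizon LQ problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrante and Ntogramatzidis solve the finite-horizon LQ problem with positive semidefinite cost and two-sided boundary conditions whenever a constrained generalised algebraic Riccati equation has a real symmetric solution. This note determines how far that hypothesis can be weakened by lifting, that is, by grouping $p$ time steps into one. The gain is real: a time-invariant Riccati difference equation can have periodic solutions and no constant one, even with a single input and a positive definite cost. The possible sets of admissible periods are exactly the sets of multiples of finitely many integers. For real data, the least admissible period is already unbounded at order three. For rational data of order at most $n$, its largest finite value is $\exp((1+o(1))\sqrt{n\log n})$, and approximating its logarithm within any constant factor is NP-hard. The upper bounds require neither controllability nor regularity of the extended symplectic pencil.

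## 1 Introduction

One solution of an algebraic Riccati equation splits the optimality conditions of a finite-horizon linear-quadratic (LQ) problem into a forward and a backward recursion, which can be solved explicitly. In [3] this idea was developed for modulus controllable systems with a regular extended symplectic pencil. Ferrante and Ntogramatzidis removed both assumptions in [1]. Their method needs a real symmetric solution, possibly indefinite, of the constrained generalised Riccati equation studied in [2]. Without controllability assumptions, such a solution need not exist.

The splitting works equally well with a periodic solution of the Riccati *difference* equation. As we shall see, using one amounts to applying [1] to a lifted system. This raises two questions. Does lifting cover any new problem? If it does, how long must the period be?

Lifting is a standard tool for periodic systems [5], and the generalised difference equation is studied in [4]. Periodic and almost periodic solutions of time-invariant Riccati equations were described in continuous time by Shayman [6], through the action of the symplectic flow on graph subspaces. We use the same classical device, see also [7].

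Two cases of the first question are easy. With an indefinite cost, a scalar Riccati map can be an elliptic Möbius transformation, which may have cycles and has no real fixed point. With a positive semidefinite cost and a stabilisable system, a constant solution always exists [2]. We are not aware of an earlier example with a positive semidefinite cost that has a periodic solution and no constant one.

We construct such examples and characterise the sets of periods that occur (Theorem 4.1). We then find the worst case of the least period for real data (Theorem 4.2) and for rational data (Theorem 4.3). In the rational case the lower and upper bounds agree, including the constant in the exponent. Finally, we show that the least period is hard to compute (Theorem 4.4).

The upper bound for rational data rests on an estimate for roots of unity among the quotients of the roots of a polynomial. Estimates of this type go back to [8], see also [9], and we prove the sharp form needed here. The hardness proof encodes Boolean variables by primes, as in [11]. A small running example shows the mechanism behind all the constructions.

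## 2 Statement of the problem

A *Popov triple* $\Sigma=(A,B,\Pi)$ of order $n$ consists of a real system
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{1}$$
and a real matrix $\Pi=\left[\begin{smallmatrix}Q&S\\ S^\top&R\end{smallmatrix}\right]=\Pi^\top\ge0$. Its stage cost is
$$\Pi[x,u]=x^\top Qx+2x^\top Su+u^\top Ru .$$
We call $\Sigma$ *rational* if all its entries are rational. The LQ problem of [1] is to minimise $\sum_{t<T}\Pi[x(t),u(t)]$ plus a nonnegative quadratic penalty on $(x(0),x(T))$, subject to (1) and to an affine constraint on $(x(0),x(T))$.

Given real symmetric matrices $X_t$, $t\in\mathbb Z$, put $R_t=R+B^\top X_{t+1}B$ and $S_t=S+A^\top X_{t+1}B$. The constrained generalised Riccati difference equation, CGRDE($\Sigma$), is
$$X_t=Q+A^\top X_{t+1}A-S_tR_t^\dagger S_t^\top,\qquad \ker R_t\subseteq\ker S_t. \tag{2}$$
Its constant solutions are the solutions of the algebraic equation CGDARE($\Sigma$) used in [1].

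The *lifted triple* $\Sigma^{[p]}$ has state $x(kp)$ and input $(u(kp),\dots,u(kp+p-1))$. Its stage cost is the sum of the $p$ corresponding stage costs. An LQ problem for $\Sigma$ with horizon $kp$ is an LQ problem for $\Sigma^{[p]}$ with horizon $k$.

Define the *period set*
$$\mathcal P(\Sigma)=\{p\ge1:\ \text{(2) has a solution with }X_{t+p}=X_t\text{ for all }t\}.$$
When it is nonempty, let $\pi(\Sigma)$ be its least element. The hypothesis of [1] is $1\in\mathcal P(\Sigma)$.

**Problem 2.1.** *Determine which sets occur as $\mathcal P(\Sigma)$, how large $\pi(\Sigma)$ can be at a given order, and how difficult it is to compute.*

We use two known facts on the algebraic equation.

**Lemma 2.1** ([2]; for (ii) see also [1, Lemma 3.1]). *Let $\Sigma$ be a Popov triple.*

*(i) If every initial state admits a control of finite infinite-horizon cost, then CGDARE($\Sigma$) has a solution.*

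*(ii) Every solution $X$ of CGDARE($\Sigma$) satisfies $\ker(R+B^\top XB)=\ker R\cap\ker(XB)$.*

## 3 The Riccati difference equation and the extended symplectic system

Write $V_t(x)=x^\top X_tx$. Equation (2) holds if and only if there are matrices $K_t$ such that
$$\Pi[x,u]+V_{t+1}(Ax+Bu)-V_t(x)=(u+K_tx)^\top R_t(u+K_tx)\quad\text{for all }x,u. \tag{3}$$
Indeed, (3) says that $S_t=K_t^\top R_t$ and $X_t=Q+A^\top X_{t+1}A-K_t^\top R_tK_t$. In any identity of this form, the symmetric matrix in the middle of the right-hand side is necessarily $R_t$.

The extended symplectic system is
$$M\xi(t+1)=N\xi(t),\qquad
M=\begin{bmatrix}I&0&0\\0&-A^\top&0\\0&-B^\top&0\end{bmatrix},\quad
N=\begin{bmatrix}A&0&B\\Q&-I&S\\S^\top&0&R\end{bmatrix},\quad
\xi=\begin{bmatrix}x\\ \lambda\\ u\end{bmatrix}. \tag{4}$$
We call its solutions *extremals*. The pencil $N-zM$ may be singular.

Given (3), set $A_t=A-BK_t$, $v=u+K_tx$ and $\delta=\lambda-X_tx$. Substitution turns (4) into
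$$x(t+1)=A_tx(t)+Bv(t),\qquad \delta(t)=A_t^\top\delta(t+1),\qquad R_tv(t)+B^\top\delta(t+1)=0. \tag{5}$$
This is the time-varying form of the decomposition in [1, Lemma 3.3]. Taking $v=0$ and $\delta=0$ shows that every point $(x,X_tx,-K_tx)$ starts an extremal on which $\lambda(s)=X_sx(s)$ for all $s\ge t$.

**Example 3.1.** Let $|\zeta|=1$ and identify $\mathbb C$ with $\mathbb R^2$. Our running example $\Sigma_\zeta$ has state $(y,w)\in\mathbb C\times\mathbb R$, input $u\in\mathbb C$, and
$$y(t+1)=\zeta\,(y(t)+u(t)),\qquad w(t+1)=w(t),\qquad \Pi[x,u]=|u|^2+w^2 .$$
For $V_t=2w\operatorname{Re}(\zeta^{-t}y)$, the left-hand side of (3) equals $|u+\zeta^tw|^2$. Hence (2) has a bounded solution, which has period $p$ if $\zeta^p=1$.

For $\zeta=-1$ we may take $y$ and $u$ real. This gives a triple of order two, with
$$A=\begin{bmatrix}-1&0\\0&1\end{bmatrix},\quad B=\begin{bmatrix}-1\\0\end{bmatrix},\quad Q=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad S=0,\quad R=1,\qquad X_t=(-1)^t\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
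The solution couples two subsystems that are independent in both dynamics and cost. □

We first show that $\mathcal P(\Sigma)$ lists exactly the liftings that satisfy the hypothesis of [1].

**Lemma 3.1.** *CGDARE($\Sigma^{[p]}$) has a solution if and only if $p\in\mathcal P(\Sigma)$.*

*Proof.* Let $X_t$ have period $p$, and sum (3) over $0\le t<p$. The stacked vector of the $v(t)$ is a unit triangular transform of the stacked input, plus a linear function of $x(0)$. The sum is therefore an identity of the form (3) for $\Sigma^{[p]}$ and the constant matrix $X_0$.

Conversely, let $X$ solve CGDARE($\Sigma^{[p]}$). Mark the lifted data and gain with hats, and put $\hat R_X=\hat R+\hat B^\top X\hat B$. Choose $|z|=1$ outside the spectrum of $\hat A-\hat B\hat K$. For any $v$, let
$$x=(zI-\hat A+\hat B\hat K)^{-1}\hat Bv,\qquad u=v-\hat Kx .$$
Then $\hat Ax+\hat Bu=zx$, so the Hermitian extension of (3) gives $v^*\hat R_Xv=\hat\Pi[x,u]\ge0$. Thus $\hat R_X\ge0$.

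For $0\le t<p$ and fixed $x(t)$, consider
$$\sum_{s=t}^{p-1}\Pi[x(s),u(s)]+x(p)^\top Xx(p) \tag{6}$$
as a function of $u(t),\dots,u(p-1)$. Its quadratic part is a trailing principal block of $\hat R_X$, so it is convex. A null vector of this block, padded with zeros, lies in $\ker\hat R_X$. By Lemma 2.1(ii), the trajectory that it generates from the zero state has $(x(s),u(s))\in\ker\Pi$ for all $s$, and $Xx(p)=0$. Adding this trajectory to another one leaves (6) unchanged.

Hence (6) attains its minimum, which is a quadratic form $x(t)^\top X_tx(t)$. With $X_p=X$, dynamic programming gives
$$V_t(x)=\min_u\{\Pi[x,u]+V_{t+1}(Ax+Bu)\},$$
which implies (2). The lifted identity (3) gives $X_0=X$, so the sequence extends periodically. ∎

All our lower bounds come from the following obstruction.

**Lemma 3.2.** *Let $\Sigma$ have state $x=(y,w)$ and the form*
$$y(t+1)=Fy(t)+B_0u(t),\qquad w(t+1)=Gw(t),\qquad \Pi[x,u]=u^\top Ru+w^\top Ww, \tag{7}$$
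*with $F,G$ invertible and $R>0$. Suppose that complex vectors $a,b$ satisfy*
$$Ga=\mu a,\qquad Gb=\mu^{-1}b,\qquad b^\top Wa\ne0 .$$
*If $p\in\mathcal P(\Sigma)$, then $\mu^p$ or $\mu^{-p}$ is an eigenvalue of $F^p$.*

*Proof.* After $u$ is eliminated, (4) splits into two independent recursions:
$$\lambda_y(t+1)=F^{-\top}\lambda_y(t),\qquad y(t+1)=Fy(t)-B_0R^{-1}B_0^\top\lambda_y(t+1),$$
$$w(t+1)=Gw(t),\qquad \lambda_w(t)=Ww(t)+G^\top\lambda_w(t+1).$$
Let $\Psi=\operatorname{diag}(\Psi_y,\Psi_w)$ be their forward transition matrix. The eigenvalues of $\Psi_y$ are those of $F$ and their reciprocals.

Let $X_t$ be a solution of period $p$. By (5), $\Psi$ maps the complexified graph of $X_t$ into that of $X_{t+1}$. In particular, the graph of $X_0$ is invariant under $\Psi^p$.

Let $q$ be the characteristic polynomial of $\Psi_y^p$. If the conclusion fails, then $q(\mu^p)\ne0$. Apply $q(\Psi^p)/q(\mu^p)$ to the point of the graph of $X_0$ above $(y,w)=(0,a)$. The result lies on that graph and has $y=\lambda_y=0$ and $w=a$. The extremal through it satisfies
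$$y(t)=0,\qquad w(t)=\mu^ta,\qquad \lambda_w(t)=\mu^tZ_ta,$$
where $Z_t$ is the $(w,w)$ block of $X_t$. Multiplying the equation for $\lambda_w$ by $\mu^{-t}b^\top$ yields
$$b^\top Z_ta=b^\top Wa+b^\top Z_{t+1}a .$$
Summing over a period gives $p\,b^\top Wa=0$, a contradiction. ∎

**Example 3.2.** Lemma 3.2 with $\mu=1$ shows that $\mathcal P(\Sigma_\zeta)=\{p:\zeta^p=1\}$. Likewise, the triple of order two in Example 3.1 has $\pi=2$. It violates the hypothesis of [1], while its two-step lifting satisfies it. For $\zeta=(3+4i)/5$, which is not a root of unity, we obtain a rational triple with a bounded solution of (2) and no periodic one. □

The upper bounds come from the pencil. Let $r$ be the normal rank of $N-zM$. Let $\chi$ be the monic greatest common divisor of its $r\times r$ minors, with all factors $z$ removed. The roots of $\chi$ are the finite nonzero generalised eigenvalues. If $\Sigma$ is rational, then $\chi\in\mathbb Q[z]$.

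**Lemma 3.3.** *The degree of $\chi$ is at most $2n$. Its set of roots is closed under inversion, and its roots on the unit circle have even multiplicity.*

*Proof.* Every minor has degree at most $\operatorname{rank}M\le2n$. Divide the second block column of $N-zM$ by $z$ and move it to the front. This gives
$$H(z)=\begin{bmatrix}0&E(z)\\E(z^{-1})^\top&\Pi\end{bmatrix},\qquad E(z)=[\,A-zI\ \ \ B\,], \tag{8}$$
whose minors agree with those of the pencil up to signs and powers of $z$. The identity $H(z^{-1})=H(z)^\top$ proves closure under inversion.

On the unit circle $H(z)$ is Hermitian, and it is nonnegative on a subspace of codimension $n$. If $E(z)$ has full row rank, then $H(z)$ is negative definite on the subspace $\{(\lambda,-\varepsilon E(z)^*\lambda)\}$ for small $\varepsilon>0$. So $H(z)$ has exactly $n$ negative eigenvalues at all but finitely many points of the circle.

Let $e(z)$ be the sum of the principal $r\times r$ minors of $H(z)$. Where the rank is $r$, this is the product of the nonzero eigenvalues. Thus $e$ does not change sign on the circle, and its zeros there have even order. By the Cauchy–Binet formula, $e(z)^2$ is the sum of the squared moduli of all $r\times r$ minors. Hence $e$ and $\chi$ vanish to the same order at each point of the circle. ∎

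Let $\nu(\Sigma)$ be the least common multiple of the orders of those quotients of two roots of $\chi$ that are roots of unity. Set $\nu(\Sigma)=1$ if $\chi=1$.

**Lemma 3.4.** *A solution of (2) of period $p$ also has period $\gcd(p,\nu(\Sigma))$.*

*Proof.* Work over $\mathbb C$, with the pencil in Kronecker form. An extremal on a forward half-line has zero components on the infinite Jordan blocks and on the singular blocks with more rows than columns. The initial values of such extremals therefore form a space $\mathcal V_0\oplus\mathcal V_1$, described as follows.

- $\mathcal V_0$ corresponds to the remaining singular blocks and to the eigenvalue zero. Each of its points starts an extremal that is eventually zero.
- $\mathcal V_1$ corresponds to the roots of $\chi$. Each $\xi\in\mathcal V_1$ starts an extremal $\xi,\Lambda\xi,\Lambda^2\xi,\dots$, where $\Lambda$ is an invertible map on $\mathcal V_1$ with characteristic polynomial $\chi$.

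Put $\delta_t(\xi)=\lambda-X_tx$ and $\mathcal G_t=\mathcal V_1\cap\ker\delta_t$. The backward recursion in (5) shows that $\delta_t$ vanishes on $\mathcal V_0$. Every point $(x,X_tx,-K_tx)$ is an initial value and lies in $\ker\delta_t$. Hence the graph of $X_t$ is the projection of $\mathcal V_0\oplus\mathcal G_t$ onto the coordinates $(x,\lambda)$. In particular, $\mathcal G_t$ determines $X_t$.

The same recursion gives $\Lambda^{-1}\mathcal G_{t+1}\subseteq\mathcal G_t$. Since the dimensions are periodic, equality holds. Thus $\mathcal G_t=\Lambda^t\mathcal G_0$, and $\mathcal G_0$ is invariant under $\Lambda^p$.

Let $g=\gcd(p,\nu(\Sigma))$. Two eigenvalues of $\Lambda$ with equal $p$-th powers have equal $g$-th powers. So there is a function $h$, analytic near the spectrum of $\Lambda^p$, such that $h(z^p)=z^g$ near the spectrum of $\Lambda$. Then $\Lambda^g=h(\Lambda^p)$ is a polynomial in $\Lambda^p$, and $\mathcal G_{t+g}=\mathcal G_t$. ∎

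## 4 Solution of the lifting problem

### 4.1 The period sets

The set $\mathcal P(\Sigma)$ is closed under taking multiples. By Lemma 3.4, it consists of the multiples of certain divisors of $\nu(\Sigma)$. We now show that every set of multiples of finitely many integers occurs.

**Lemma 4.1.** *Let $D_1,\dots,D_k$ be finite sets of positive integers. There is a rational triple $\Sigma$ with $m=1$ and $\Pi>0$, whose pencil is regular and has no eigenvalues on the unit circle, such that*
$$\mathcal P(\Sigma)=\{p:\ \text{each }D_i\text{ contains a divisor of }p\}. \tag{9}$$
*It can be computed in time polynomial in $k+\sum_i\sum_{q\in D_i}q$.*

*Proof.* Let $C_i$ be block diagonal, with one companion block for each cyclotomic polynomial $\Phi_q$, $q\in D_i$. These polynomials are pairwise coprime, so stacking the standard cyclic vectors of the blocks gives a cyclic vector $b_i$ for $C_i$. With $\rho_i=i+1$, consider vector states $y_i^\pm$ and scalar states $w_i^\pm$ governed by
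$$y_i^\pm(t+1)=\rho_i^{\pm1}\big(C_iy_i^\pm(t)+b_iu(t)\big),\qquad w_i^\pm(t+1)=\rho_i^{\pm1}w_i^\pm(t).$$
The states $y_i^\pm$ are absent if $D_i$ is empty. Start with the cost
$$\Pi[x,u]=u^2+\sum_i\big((w_i^+)^2+w_i^+w_i^-+(w_i^-)^2\big).$$
This triple has the form (7), with $G$ diagonal and $W>0$.

*Necessity.* Let $p\in\mathcal P(\Sigma)$. Apply Lemma 3.2 with $\mu=\rho_i$ and the coordinate vectors of $w_i^+$ and $w_i^-$. The eigenvalues of $F$ are the numbers $\rho_j^{\pm1}\omega$, where $\omega$ is a root of unity whose order lies in $D_j$. Comparing moduli forces $j=i$, and then $\omega^p=1$. So $D_i$ contains a divisor of $p$.

*Sufficiency.* Let $p$ belong to the right-hand side of (9). Choose real row vectors $c_i\neq0$ with $c_iC_i^p=c_i$. The sequence $g_i(t)=c_iC_i^{-t-1}b_i$ has period $p$, and it is not identically zero because $b_i$ is cyclic. Define numbers $\kappa_i$ and row vectors $L_t$ by
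$$\kappa_i=\frac{p}{2\sum_{t=0}^{p-1}g_i(t)^2},\qquad L_tw=\sum_i g_i(t)\,(w_i^-+\kappa_iw_i^+),$$
and try
$$V_t(x)=2\sum_i c_iC_i^{-t}\big(y_i^+w_i^-+\kappa_i\,y_i^-w_i^+\big)+w^\top Z_tw .$$
The left-hand side of (3) becomes $u^2+2uL_tw+w^\top(W+GZ_{t+1}G-Z_t)w$. It equals $(u+L_tw)^2$ provided that
$$Z_t=GZ_{t+1}G+W-L_t^\top L_t. \tag{10}$$
Each entry of (10) is a scalar recursion $z_t=\gamma z_{t+1}+f_t$, with $\gamma>0$ and $f_t$ of period $p$. Such a recursion has a solution of period $p$ if $\gamma\ne1$, or if $\gamma=1$ and $f_t$ sums to zero over a period. The value $\gamma=1$ occurs only for the pairs $(w_i^+,w_i^-)$. There $f_t=\frac12-\kappa_ig_i(t)^2$, which sums to zero. So (10) has a symmetric solution of period $p$, and (9) holds.

*Positive definiteness.* Choose a $C_i$-invariant Euclidean norm $\|\cdot\|_i$ with rational Gram matrix. On a block $C$ with $C^q=I$ one may take $\sum_{j<q}(C^j)^\top C^j$. Put
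$$\Theta(x)=\sum_i\big(\|y_i^+\|_i^2-\|y_i^-\|_i^2\big),$$
and add $\varepsilon\big(\Theta(Ax+Bu)-\Theta(x)\big)$ to the cost. By (3), this replaces each solution $V_t$ with $V_t-\varepsilon\Theta$, so the period set is unchanged.

In the variables $(y,u)$, the new cost has a matrix of the form
$$\begin{bmatrix}\varepsilon Q_0&\varepsilon s_0\\ \varepsilon s_0^\top&1+\varepsilon r_0\end{bmatrix},\qquad
y^\top Q_0y=\sum_i\big((\rho_i^2-1)\|y_i^+\|_i^2+(1-\rho_i^{-2})\|y_i^-\|_i^2\big).$$
Since $Q_0>0$, the Schur complement shows that $\Pi>0$ for $\varepsilon=(1+|r_0-s_0^\top Q_0^{-1}s_0|)^{-1}$. All the data are computed in polynomial time.

Finally, $A$ has no eigenvalue on the unit circle. For $|z|=1$, the matrix (8) therefore has $n$ negative and $n+m$ positive eigenvalues, and $N-zM$ is invertible. ∎

Taking $k=1$ completes the proof of the following characterisation.

**Theorem 4.1.** *A set of positive integers is the period set of a Popov triple if and only if it is the set of all multiples of the elements of a finite, possibly empty, set. Each such set is attained by a rational single-input triple with $\Pi>0$, whose pencil is regular and has no eigenvalues on the unit circle.*

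Thus the phenomenon does not depend on a singular pencil or on eigenvalues on the unit circle. What these triples lack is modulus controllability, since $\rho_i$ and $\rho_i^{-1}$ are both unreachable eigenvalues.

### 4.2 The least period

For real data, the order gives no bound on the least period beyond $n=2$.

**Theorem 4.2.** *Among Popov triples with nonempty period set, the values of $\pi(\Sigma)$ are $1$ for $n=1$, both $1$ and $2$ for $n=2$, and all positive integers for $n=3$.*

*Proof.* If $(A,B)$ is reachable, then $\pi=1$ by Lemma 2.1(i). If $B=0$, then (2) is affine, and the average of a periodic solution is a constant solution. This settles $n=1$.

For $n=2$ there remains the case of a one-dimensional reachable subspace. Let $a\in\mathbb R$ be the unreachable eigenvalue, and use Kalman coordinates. One row of $N-zM$ has $a-z$ as its only nonzero entry, and one column has $az-1$ as its only nonzero entry. Eliminating with these pivots leaves the pencil of a Popov triple of order one. Any non-real root of $\chi$ is thus an eigenvalue of that smaller pencil.

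By Lemma 3.3 and conjugation, such an eigenvalue would give at least four roots, counted with multiplicity, of a polynomial of degree at most two. So all roots of $\chi$ are real, $\nu(\Sigma)\le2$, and Lemma 3.4 gives $\pi\le2$.

Example 3.2 supplies the remaining values. ∎

For rational data there is a bound at every order. Let $\pi_n$ be the supremum of $\pi(\Sigma)$ over rational Popov triples of order at most $n$, with any number of inputs and with nonempty period set. We first extend the running example to obtain a lower bound.

**Lemma 4.2.** $\log\pi_n\ge(1-o(1))\sqrt{n\log n}$.

*Proof.* Let $\ell$ range over the odd primes up to $s$, let $P$ be their product, and write $\zeta_q=e^{2\pi i/q}$. Let $\mathbb E_\ell$ be the subfield of $\mathbb Q(\zeta_\ell)$ whose degree is the largest power of two dividing $\ell-1$. It is the fixed field of a subgroup of odd order, so it is not real. Choose $\eta_\ell\in\mathbb E_\ell$ with $\bar\eta_\ell=-\eta_\ell\neq0$, and put
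$$\theta_\ell=\frac{c+\eta_\ell}{c-\eta_\ell},$$
where $c$ is a positive integer. Then $\theta_\ell$ is non-real, $\theta_\ell\bar\theta_\ell=1$, and all its conjugates tend to $1$ as $c\to\infty$.

The field $\mathbb Q(\zeta_P)$ has finitely many roots of unity. We may therefore fix $c$ so large that a quotient of conjugates of any $\theta_j$ and $\theta_\ell$ is a root of unity only if it equals $1$.

Give $\mathbb Q(\zeta_\ell)\otimes\mathbb R$ the inner product $\langle a,b\rangle=\operatorname{Tr}(a\bar b)$. Multiplication by $\theta_\ell$ or by $\zeta_\ell$ is an isometry. Take $y_\ell,u_\ell$ in this space and $w_\ell$ in its subspace $\mathbb E_\ell\otimes\mathbb R$, and define
$$y_\ell(t+1)=\theta_\ell\zeta_\ell\big(y_\ell(t)+u_\ell(t)\big),\qquad w_\ell(t+1)=\theta_\ell w_\ell(t),\qquad
\Pi[x,u]=\sum_\ell\big(\|u_\ell\|^2+\|w_\ell\|^2\big).$$
In $\mathbb Q$-bases of the fields, this is a rational triple of the form (7). For $V_t=2\sum_\ell\langle y_\ell,\zeta_\ell^tw_\ell\rangle$, the left-hand side of (3) equals $\sum_\ell\|u_\ell+\zeta_\ell^tw_\ell\|^2$. Hence $P\in\mathcal P(\Sigma)$.

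Conversely, let $p\in\mathcal P(\Sigma)$. Apply Lemma 3.2 with $\mu=\theta_\ell$ and $b=\bar a$, noting that $W>0$. The spectrum of $F$ consists of the conjugates of the numbers $\theta_j\zeta_j$, and it is closed under inversion. So $\theta_\ell^p=\sigma(\theta_j\zeta_j)^p$ for some prime $j$ and some automorphism $\sigma$ of $\mathbb Q(\zeta_P)$.

The choice of $c$ forces $\sigma(\theta_j)=\theta_\ell$. This number is not rational, whereas $\mathbb Q(\zeta_j)\cap\mathbb Q(\zeta_\ell)=\mathbb Q$ for $j\ne\ell$. Hence $j=\ell$ and $\sigma(\zeta_\ell)^p=1$, so $\ell$ divides $p$. It follows that $\pi(\Sigma)=P$.

The sum over $j\le s$ of the largest power of two dividing $j$ is $O(s\log s)$. By the prime number theorem, the order of $\Sigma$ is
$$\sum_\ell(\ell-1)+O(s\log s)\sim\frac{s^2}{2\log s},$$
and $\log P\sim s$. The largest $s$ for which the order is at most $n$ satisfies $s\sim\sqrt{n\log n}$. ∎

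For the matching upper bound we use Landau's theorem [10]: the largest least common multiple of positive integers with sum at most $n$ is $\exp((1+o(1))\sqrt{n\log n})$.

**Lemma 4.3.** *Uniformly over rational Popov triples of order at most $n$,*
$$\log\nu(\Sigma)\le(1+o(1))\sqrt{n\log n}.$$

*Proof.* Write $\nu=\nu(\Sigma)$. Throughout, $\ell$ denotes a prime and $\varphi$ is Euler's function.

*Step 1: invariants of a root.* Let $\alpha$ be a root of $\chi$, let $\mathbb L=\mathbb Q(\alpha)$, and let $d=[\mathbb L:\mathbb Q]$. Among the fields $\mathbb Q(\alpha^j)$, $j\geq1$, let $\mathbb K$ have the least degree. Since $\mathbb Q(\alpha^{ij})\subseteq\mathbb Q(\alpha^i)\cap\mathbb Q(\alpha^j)$, it is contained in all of them. Consequently, $\mathbb K$ is unchanged when $\alpha$ is multiplied by a root of unity.

Let $h$ be the number of roots of unity in $\mathbb L$, and put
$$\mathbb K'=\mathbb K(\zeta_h),\qquad f=[\mathbb L:\mathbb K'],\qquad g=[\mathbb L:\mathbb K].$$
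Then
$$\prod_{\ell\mid fh}(\ell-1)\le f\varphi(h)\le d. \tag{11}$$

The conjugates of $\alpha$ over $\mathbb K$ differ from $\alpha$ by roots of unity. Taking the norm to $\mathbb K$ shows that $\alpha^g$ is an element of $\mathbb K$ times a root of unity in $\mathbb L$. Taking the norm to $\mathbb K'$ shows in the same way that $\alpha^f\in\mathbb K'$. Each automorphism of the Galois extension $\mathbb K'/\mathbb K$ multiplies $\alpha^f$ by a root of unity in $\mathbb K'$. Hence $\alpha^{fh}\in\mathbb K$.

Now suppose that a quotient $\alpha/\beta$ of two roots has finite order $q$. The two roots have the same field $\mathbb K$. Let $h_0$ be its number of roots of unity, so that $h_0$ divides $h_\alpha$ and $h_\beta$. The preceding paragraph gives
$$q\ \big|\ h_0\operatorname{lcm}(f_\alpha h_\alpha,f_\beta h_\beta),\qquad
q\ \big|\ \operatorname{lcm}(g_\alpha,g_\beta)\operatorname{lcm}(h_\alpha,h_\beta). \tag{12}$$
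In particular, each prime factor of $\nu$ divides $fh$ for some root.

*Step 2: the prime factors.* Group the roots into orbits under Galois conjugation and inversion. The numbers $d,f,h$ are constant on an orbit. Its total multiplicity $D$ in $\chi$ is a multiple of $d$. We claim that
$$\sum_{\ell\mid fh,\ \ell\ge5}(\ell-1)\le D/2. \tag{13}$$
If the sum has at least two terms, it is at most half their product, and (11) proves the claim. Inequality (11) also proves it if $D\ge2d$.

It remains to exclude the case of a single prime $\ell$ with $D=d<2(\ell-1)$. In this case $\alpha$ is a simple root and is conjugate to $\alpha^{-1}$. By Lemma 3.3, $|\alpha|\ne1$. The map $\alpha\mapsto\alpha^{-1}$ defines an automorphism of $\mathbb L$ of order two.

- If $\ell\mid h$, then $\mathbb L=\mathbb Q(\zeta_\ell)$. The only automorphism of order two of this field is complex conjugation, so $|\alpha|=1$.
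- If $\ell\mid f$, then $[\mathbb K:\mathbb Q]\le d/\ell<2$. Some positive power of $\alpha$ is therefore rational, hence equal to its own inverse. Again $|\alpha|=1$.

Both cases are impossible, which proves (13). Summing over the orbits gives
$$\sum_{\ell\mid\nu,\ \ell\ge5}(\ell-1)\le n .$$
So $\nu$ has $O(\sqrt n)$ distinct prime factors, with sum at most $n+O(\sqrt n)$. By Landau's theorem, their product is at most $\exp((1+o(1))\sqrt{n\log n})$.

*Step 3: repeated prime factors.* Suppose that $\ell^2\mid\nu$. We claim that some root satisfies
$$\ell\mid fh\quad\text{and}\quad d\ge\ell(\ell-1). \tag{14}$$
Choose $\alpha,\beta$ with $\ell^2\mid q$. If $\ell^2\mid fh$ for one of them, then (14) follows from $d\ge f\varphi(h)$. Otherwise, (12) shows that $\ell\mid h_0$ and that $\ell\mid g$ for one of the two roots. That root has $\ell\mid h$ and $d=g[\mathbb K:\mathbb Q]\ge\ell(\ell-1)$.

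There are at most $2n^{1/3}$ orbits with $d\ge n^{2/3}$. By (11), each accounts for $O(1)$ primes greater than $n^{1/3}+1$. Hence only $O(n^{1/3})$ primes satisfy $\ell^2\mid\nu$.

A quotient of two roots has degree at most $4n^2$, so every prime power dividing $\nu$ is at most $8n^2$. The repeated prime factors therefore contribute $O(n^{1/3}\log n)$ to $\log\nu$. ∎

By Lemma 3.4, $\pi(\Sigma)$ divides $\nu(\Sigma)$. The last two lemmas thus give our main result.

**Theorem 4.3.** *Among rational Popov triples of order at most $n$ for which some lifting has a solvable CGDARE, the largest number of steps that must be grouped is*
$$\pi_n=\exp\!\big((1+o(1))\sqrt{n\log n}\big).$$

### 4.3 Computing the least period

Given nonempty subsets of $\{1,\dots,s\}$, let $\tau$ be the least size of a set that meets all of them. This is the set cover problem in dual form. Approximating $\tau$ within any constant factor is NP-hard [12].

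By adding unused elements we may assume that $s$ is large. The interval $[s^3,2s^3)$ then contains at least $s^2$ primes. Split it into $s$ intervals of length $s^2$. One of them contains $s$ primes $\ell_1<\dots<\ell_s$, which can be found in polynomial time and satisfy $\ell_s/\ell_1\le1+1/s$.

Replace each element $j$ with $\ell_j$, and apply Lemma 4.1 to the resulting sets $D_i$. The triple is computed in polynomial time and admits the period $\ell_1\cdots\ell_s$. By (9), $\pi(\Sigma)$ is the least product of a set of these primes that meets every $D_i$. Therefore
$$\ell_1^{\tau}\le\pi(\Sigma)\le(1+1/s)^s\,\ell_1^{\tau}<\ell_1^{\tau+1}.$$
So $\log\pi(\Sigma)/\log\ell_1$ lies in $[\tau,\tau+1)$, which establishes the following theorem.

**Theorem 4.4.** *It is NP-hard to compute $\pi(\Sigma)$, or to approximate $\log\pi(\Sigma)$ within any constant factor. This holds for rational single-input triples with $\Pi>0$ and a regular pencil without eigenvalues on the unit circle, even when an element of $\mathcal P(\Sigma)$ is supplied.*

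**Remark 4.1.** It is essential that indefinite solutions are allowed, as they are in [1]. If a solution of (2) has $X_t\ge0$ for all $t$, then (3) bounds the infinite-horizon cost of $u=-K_tx$ by $V_0(x(0))$. Lemma 2.1(i) then gives a constant solution.

**Remark 4.2.** The lower bounds concern Riccati decompositions on the given state space. They do not make the LQ problem itself hard, since it is a convex quadratic programme. Nor do they apply if the state is enlarged. For instance, let $A$ be invertible, $S=0$, $R=I$ and $Q=C^\top C$. Append the independent dual system $\psi(t+1)=A^{-\top}(\psi(t)-C^\top v(t))$, with cost $|v(t)|^2+|B^\top\psi(t+1)|^2$. For the constant form $V=2\psi^\top x$, the left-hand side of (3) is the usual duality gap
$$|Cx(t)-v(t)|^2+|u(t)+B^\top\psi(t+1)|^2,$$
so the enlarged triple has a constant solution.

## 5 Conclusions

For positive semidefinite costs, periodic solutions of the generalised Riccati equation strictly enlarge the class of LQ problems to which the decomposition of [1] applies. The admissible periods are the multiples of finitely many integers, and they obey no further general restriction. For real data the least period has no bound in terms of the order once $n\ge3$. For rational data its worst case is $\exp((1+o(1))\sqrt{n\log n})$, and finding it is NP-hard. In particular, no lifting of polynomial length covers all the rational problems that some lifting covers.
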